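# From Local to Global Comparative Statics under Convex Restrictions on the Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

The implicit function theorem describes a maximizer only while it moves smoothly, and in nonconcave programs maximizers also jump. We show that the local calculation controls the jumps whenever the Hessian of the objective is restricted to a closed convex set that has nonempty interior and contains a matrix satisfying the second-order sufficient condition. We allow any continuous objective in such a class, and constraints whose penalty functions preserve the class. Optimal solutions at two parameter values can then be paired so that their differences lie in the closed convex hull of the local predictions. All value functions of the class have increasing differences if and only if those of its quadratic programs that are strictly concave in the action do. Both results come from an exchange operation that generalizes join and meet. For unconstrained $C^2$ programs with superlinear decay, we show that inequalities $\langle\Lambda,D^2V\rangle\ge\gamma$ always extend in this way exactly when $\Lambda$ is positive semidefinite or has at most one positive eigenvalue. Applications include monotone controls in nonconcave problems where some actions are substitutes.

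## 1 Introduction

The classical method of comparative statics, set out by Samuelson [22], rests on two formulas. If $a^*(s)$ maximizes $f(a,s)$ with value $V(s)$, then

$$Da^*=-f_{aa}^{-1}f_{as},\qquad D^2V=f_{ss}-f_{sa}f_{aa}^{-1}f_{as}.\tag{1.0.1}$$

One restricts the second derivatives of $f$ and signs these expressions by linear algebra. The formulas require a smooth objective and a unique nondegenerate maximizer.

Without concavity they can mislead. Let $f(a,s)=-(a^2-1)^2+s\psi(a)$, where $\psi$ is smooth and equals $a-2\,\mathrm{sign}(a)$ for $|a|\ge1/2$. For small $|s|$ we have $f_{as}=1$ wherever $f_{aa}<0$, so the formula always predicts an increase. Yet the solution falls from about $1$ to about $-1$ as $s$ crosses zero.

At first order, the loss of concavity is well understood (Clarke [8], Milgrom and Segal [14], Bai and Ye [2]). Morand, Reffett and Tarafdar [16] give conditions under which the Clarke gradient of $V$ in a constrained nonconvex program is the convex hull of the classical envelopes. Their applications, however, concern the objects in (1.0.1): monotone solutions and supermodular values when the constraints are not sublattices. Each application needs a separate argument.

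The same is true of the wider literature. Lattice programming (Topkis [24], Milgrom and Shannon [15]) controls jumps by replacing two actions with their join and meet. Quah [20], Barthel and Sabarwal [3], Dziewulski and Quah [9], and Che, Kim and Kojima [5] introduce other operations or orders and characterize monotone choice relative to them. Chen, Hu and He [6] and Chen, Long and Qi [7] study nonlattice constraints that preserve supermodularity. To use these theories, one must first find an operation suited to the problem. They do not say whether a sign obtained from (1.0.1) under some other hypothesis survives nonconcavity.

In this paper we show that it does if the hypothesis is convex. Let $\mathcal H$ be a closed convex set of matrices with nonempty interior, containing one whose $aa$ block is negative definite. Consider all continuous objectives with $D^2f\in\mathcal H$, together with constraints whose penalty functions preserve this property. Evaluate (1.0.1) at each member of $\mathcal H$ with a negative definite $aa$ block, and call the results the local predictions. We prove three things.

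First, optimal solutions at any two parameter values can be paired so that their differences lie in the closed convex hull of the local predictions (Theorem 5). Thus solutions are monotone throughout the class, for any given cone order, exactly when the local predictions are. No concavity, smoothness of the objective, lattice structure or constraint qualification is needed.

Second, all value functions of the class have increasing differences exactly when the local predictions do (Theorem 7). In both theorems we prove that an operation with the role of join and meet must exist. This is a converse to lattice programming: within these classes, every such result has a proof by exchange.

Third, for unconstrained $C^2$ programs with superlinear decay, we determine which linear inequalities on $D^2V$ always pass from the local predictions to the value function. They are those whose coefficient matrix is positive semidefinite or has at most one positive eigenvalue (Theorem 11). The tool is a second-order envelope theorem, valid under a rank condition, which accounts for the kinks of $V$ (Theorem 10).

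The closest precedent for the question is Milgrom [13], who shows that conclusions derived for special benefit functions extend to nonconvex ones. Strulovici and Weber [23] use local responses to find directions of monotonicity. Ross and Witt Nyström [21] pass convex restrictions on Hessians to value functions, assuming (in our signs) concavity in the action. Zemkoho [26] estimates generalized Hessians of value functions. To our knowledge, the passage from local to global has not been established for general convex sets of Hessians with nonconcave members.

Our method joins two existing ideas. Exchanges along parallelograms appear in [20], [6] and [9], and the use of minimax and envelope arguments for comparative statics comes from [16]. We apply the minimax argument to the set $\mathcal H$ itself. It succeeds for a reason familiar in nonconvex quadratic programming: duality is exact when the dual solution is definite, and often when its kernel is a line (see Moré [17] and Pólik and Terlaky [19]). Our hypotheses are cardinal, so the results do not subsume ordinal theories such as [15].

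Section 2 describes the programs, Section 3 proves the main results, and Section 4 gives applications. An appendix collects terminology and the standard facts we cite.

## 2 Programs with Curvature Restrictions

Actions are $a\in\mathbb R^n$, parameters are $s\in\mathbb R^m$, and $z=(a,s)$. For a symmetric matrix $H$ of order $n+m$, write $H[z,z']=z^THz'$ and $N=N_H=-H_{aa}$. We call $H$ *regular* if $N$ is positive definite, and *critical* if $N$ is positive semidefinite and singular. For regular $H$, put

$$R(H)=N^{-1}H_{as},\qquad S(H)=H_{ss}+H_{sa}N^{-1}H_{as}.$$

The objective $\frac12H[z,z]$ then has the unique maximizer $R(H)s$ and the value $\frac12s^TS(H)s$.

**Definition 1** *A curvature restriction is a closed convex set $\mathcal H$ of symmetric matrices of order $n+m$ that has nonempty interior and contains a regular matrix.*

Since regularity is an open condition, $\operatorname{int}\mathcal H$ also contains a regular matrix. We write $X^\infty$ for the recession cone of a closed convex set $X$.

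For a continuous function $f$ on an open set, $D^2f\in\mathcal H$ means that $\int f\,D^2\psi\in\mathcal H$ for every smooth probability density $\psi$ with compact support in that set. Equivalently, the Hessians of all mollifications of $f$ lie in $\mathcal H$. For $C^2$ functions this is the pointwise condition. All statements about second derivatives of nonsmooth functions are meant in this sense. They are preserved by locally uniform limits.

We study the program

$$V(s)=\sup_{a\in D(s)}f(a,s),\qquad D(s)=\{a:(a,s)\in\Omega,\ g^i(a,s)\le0,\ i=1,\dots,r\},\tag{2.0.1}$$

whose set of optimal solutions is $A^*(s)$. An equality constraint counts as two inequalities.

**Assumption 1:**

(a) *$\mathcal H$ is a curvature restriction.*

(b) *$\Omega$ is a closed convex polyhedron with nonempty interior, possibly the whole space. The function $f$ is continuous on $\Omega$, and $D^2f\in\mathcal H$ on $\operatorname{int}\Omega$.*

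(c) *Each constraint function $g$, including the affine ones that define $\Omega$, is $C^2$ on $\mathbb R^{n+m}$. At every point, $-D^2g$ and $-\nabla g\nabla g^T$ belong to $\mathcal H^\infty$.*

Part (c) ensures that subtracting an increasing convex penalty in $g$ keeps the objective in the class. For example, let $\mathcal H$ consist of the matrices with nonnegative off-diagonal entries. Then (c) admits bounds on each variable, and constraints $a_i\le\phi(s_j)$ with $\phi$ increasing and $C^2$. It does not admit arbitrary constraints. A binding constraint can instead be substituted into the objective, as in Section 4.1.

The first lemma turns an inequality on matrices into an inequality on programs.

**Lemma 2** *Under Assumption 1, suppose $H[z,z']\ge0$ for all $H\in\mathcal H$. If $z_0+z$ and $z_0+z'$ are feasible, then so are $z_0$ and $z_0+z+z'$, and*

$$f(z_0)+f(z_0+z+z')\ge f(z_0+z)+f(z_0+z').\tag{2.0.2}$$

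**Proof.** For any $C^2$ function $F$,

$$F(z_0)+F(z_0+z+z')-F(z_0+z)-F(z_0+z')=\int_0^1\!\!\int_0^1D^2F(z_0+\alpha z+\beta z')[z,z']\,d\alpha\,d\beta.\tag{2.0.3}$$

The hypothesis gives $E[z,z']\ge0$ for all $E\in\mathcal H^\infty$. For a constraint function $g$, take $F=-(g^+)^3$. Its Hessian $-6g^+\nabla g\nabla g^T-3(g^+)^2D^2g$ lies in $\mathcal H^\infty$. Since $F\le0$ and $F$ vanishes at the two feasible points, (2.0.3) forces it to vanish at the other two. This proves feasibility.

The parallelogram with these four vertices therefore lies in $\Omega$. Contract it by a factor $t<1$ toward an interior point of $\Omega$. The result lies in $\operatorname{int}\Omega$ and has edges $tz$ and $tz'$. Apply (2.0.3) there to mollifications of $f$, pass to the limit, and let $t\uparrow1$. ■

The local predictions can become large near critical matrices. To record the directions in which they do, define

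$$\mathcal J=\{(v,H_{sa}v):H\in\operatorname{int}\mathcal H\text{ critical},\ N_Hv=0,\ |v|=1\}.$$

**Lemma 3** *Let $\mathcal H$ be a curvature restriction.*

(a) *$\mathcal J$ is open in the product of the unit sphere and $\mathbb R^m$.*

(b) *For each $(v,\nu)\in\mathcal J$ there are regular $H_\delta\in\mathcal H$ with $\delta R(H_\delta)\to v\nu^T$ and $\delta S(H_\delta)\to\nu\nu^T$ as $\delta\downarrow0$.*

**Proof.** Let $(v,\nu)$ come from $H$. For $(v',\nu')$ nearby, choose an orthogonal $Y$ near the identity with $Yv=v'$. Replace $N$ by $YNY^T$, and $H_{sa}$ by $H_{sa}+(\nu'-H_{sa}v')v'^T$. The new matrix is critical, is close to $H$, and produces $(v',\nu')$. This proves (a).

For (b), fix a small $\varepsilon>0$ and change only the $aa$ block, setting $N_\delta=N+\varepsilon(I-vv^T)+\delta vv^T$. Then $\delta N_\delta^{-1}\to vv^T$. ■

## 3 Global Properties of Solutions and Values

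We begin with a minimax lemma and then apply it to solutions and to values. The last two subsections treat general second-order properties of $V$.

### 3.1 A Minimax Lemma

The hypotheses of the lemma concern only the concave members of a family, while its conclusion covers all members.

**Lemma 4** *Let $K\subset\mathbb R^n$ be nonempty, closed and convex. Let $\mathcal Q$ be a convex set of polynomials of degree at most two. Suppose that:*

(i) *some member of $\mathcal Q$ is strictly concave;*

(ii) *every strictly concave member is nonnegative at some point of $K$;*

(iii) *every member that is concave but not strictly concave is unbounded above on $K$.*

*Then there is $k\in K$ such that $q(k)\ge0$ for every $q\in\mathcal Q$.*

**Proof.** Fix a strictly concave $q_0\in\mathcal Q$. The sets $\{k\in K:q(k)\ge0\}$ are closed, and the one for $q_0$ is compact. By the finite intersection property, it suffices to treat a polytope $\mathcal P\subset\mathcal Q$ containing $q_0$.

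The concave members of $\mathcal P$ form a compact set. On this set, $\Phi(q)=\sup_Kq$ is lower semicontinuous and is finite at $q_0$. It therefore attains a finite minimum at some $q^*$. By (iii), $q^*$ is strictly concave, and by (ii), $\Phi(q^*)\ge0$. Let $k^*$ maximize $q^*$ on $K$.

Take any $q\in\mathcal P$. For small $t>0$, the polynomials $q_t=(1-t)q^*+tq$ are strongly concave, uniformly in $t$. Their maximizers $k_t$ on $K$ therefore converge to $k^*$. By minimality,

$$\Phi(q^*)\le\Phi(q_t)=(1-t)q^*(k_t)+tq(k_t)\le(1-t)\Phi(q^*)+tq(k_t).$$

Hence $q(k_t)\ge\Phi(q^*)\ge0$, and in the limit $q(k^*)\ge0$. ■

### 3.2 Optimal Solutions

For a parameter change $x\ne0$, collect the local predictions in

$$K(x)=\overline{\mathrm{co}}\,\{R(H)x:H\in\mathcal H\text{ regular}\}.$$

Our main result is a mean value theorem for global maximizers.

**Theorem 5** *Let Assumption 1 hold and let $x\neq0$.*

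(a) *For every $e\in\mathbb R^n$ there is $k\in K(x)$, depending only on $\mathcal H$, $x$ and $e$, such that*

$$H[(k,x),(k-e,0)]\ge0\quad\text{for all }H\in\mathcal H.\tag{3.2.1}$$

(b) *Let $a\in A^*(s)$ and $a'\in A^*(s+x)$, and take $k$ as in (a) for $e=a'-a$. Then*

$$a+k\in A^*(s+x)\quad\text{and}\quad a'-k\in A^*(s).$$

*In particular, if either solution is unique, then $a'-a\in K(x)$.*

(c) *No smaller closed convex set than $K(x)$ has this last property for all programs satisfying Assumption 1 with the given $\mathcal H$.*

**Proof.** (a) Write $K=K(x)$. If $K=\mathbb R^n$, take $k=e$. Suppose then that $K\ne\mathbb R^n$.

By Lemma 3(b), $(\nu\cdot x)v\in K^\infty$ for every $(v,\nu)\in\mathcal J$. We claim that $\nu\cdot x\ne0$. Otherwise, by Lemma 3(a), every unit vector $v'$ near $v$ would occur in $\mathcal J$ with both signs of $\nu'\cdot x$. The convex cone $K^\infty$ would contain all these vectors and their negatives, and so would equal $\mathbb R^n$.

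We apply Lemma 4 to the convex family

$$q_H(k)=H[(k,x),(k-e,0)]=(H_{as}x-Nk)\cdot(k-e),\qquad H\in\operatorname{int}\mathcal H.$$

The Hessian of $q_H$ is $-2N$, so (i) holds. If $H$ is regular, then $q_H$ vanishes at $R(H)x\in K$, which gives (ii).

If $H$ is critical, take a unit vector $v\in\ker N$ and put $\nu=H_{sa}v$. For $k\in K$ and $t\ge0$, the point $k+t(\nu\cdot x)v$ lies in $K$, and

$$q_H\big(k+t(\nu\cdot x)v\big)=q_H(k)+t(\nu\cdot x)^2.$$

This gives (iii). We obtain (3.2.1) on $\operatorname{int}\mathcal H$, and by continuity on $\mathcal H$.

(b) Use Lemma 2 with $z_0=(a'-k,s)$, $z=(k,x)$ and $z'=(k-e,0)$. Here $z_0+z=(a',s+x)$ and $z_0+z'=(a,s)$. So both new actions are feasible, and

$$f(a'-k,s)+f(a+k,s+x)\ge V(s)+V(s+x).$$

Both must therefore be optimal. If either original solution is unique, it follows that $k=e$.

(c) For regular $H\in\mathcal H$, the unconstrained objective $\frac12H[z,z]$ has $a'-a=R(H)x$. ■

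When $\mathcal H$ is the supermodular class and $x\ge0$, inequality (3.2.1) holds with $k=e^+$. The new actions are then $a\vee a'$ and $a\wedge a'$. Theorem 5 supplies such an operation for every curvature restriction.

**Corollary 6** *Let $\mathcal H$ be a curvature restriction, $x\ne0$, and $C\subset\mathbb R^n$ a closed convex cone. The following are equivalent.*

(a) *$R(H)x\in C$ for every regular $H\in\mathcal H$.*

(b) *In every program satisfying Assumption 1, $A^*(s+x)$ dominates $A^*(s)$ in the weak set order induced by $C$, whenever both sets are nonempty.*

*If these hold with $C=\{k:c\cdot k\ge0\}$, and $-(c,0)(c,0)^T\in\mathcal H^\infty$, then $c\cdot A^*(s+x)$ dominates $c\cdot A^*(s)$ in the strong set order.*

**Proof.** Statement (a) means $K(x)\subset C$, so it implies (b) by Theorem 5. Quadratic objectives give the converse.

Under the additional hypothesis, (3.2.1) yields $(c\cdot k)(c\cdot k-c\cdot e)\le0$, while $c\cdot k\ge0$. If $c\cdot a'<c\cdot a$, this forces $c\cdot k=0$. Then $c\cdot a\in c\cdot A^*(s+x)$ and $c\cdot a'\in c\cdot A^*(s)$. ■

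### 3.3 Increasing Differences of the Value Function

**Theorem 7** *Let $\mathcal H$ be a curvature restriction, and let $x,y\in\mathbb R^m$ be linearly independent. The following are equivalent.*

(a) *$x^TS(H)y\ge0$ for every regular $H\in\mathcal H$.*

(b) *For every $d\in\mathbb R^n$ there is $w\in\mathbb R^n$ with $H[(w,x),(w-d,y)]\ge0$ for all $H\in\mathcal H$.*

(c) *In every program satisfying Assumption 1,*

$$V(s)+V(s+x+y)\ge V(s+x)+V(s+y)$$

*whenever the two values on the right are finite.*

**Proof.** Assume (a). By Lemma 3(b), $(\nu\cdot x)(\nu\cdot y)\ge0$ for all $(v,\nu)\in\mathcal J$. Suppose that $\nu\cdot(x+y)=0$ for one such pair. By linear independence, there are $\nu'$ arbitrarily near $\nu$ with $\nu'\cdot x=-\nu'\cdot y\ne0$. This contradicts the openness of $\mathcal J$. Thus $\nu\cdot(x+y)\ne0$ on $\mathcal J$.

Apply Lemma 4 with $K=\mathbb R^n$ to

$$q_H(w)=H[(w,x),(w-d,y)],\qquad H\in\operatorname{int}\mathcal H.$$

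The Hessian is again $-2N$. For regular $H$ we have $q_H(R(H)x)=x^TS(H)y\ge0$. For critical $H$, a unit vector $v\in\ker N$ and $\nu=H_{sa}v$, we have

$$q_H(w+tv)=q_H(w)+t\,\nu\cdot(x+y),$$

which is unbounded above in $t\in\mathbb R$. The lemma and continuity in $H$ give (b).

Assume (b). Take $a\in D(s+x)$ and $a'\in D(s+y)$, and choose $w$ for $d=a-a'$. Lemma 2 with $z_0=(a-w,s)$ gives

$$V(s)+V(s+x+y)\ge f(a-w,s)+f(a'+w,s+x+y)\ge f(a,s+x)+f(a',s+y).$$

Taking suprema proves (c). Finally, (c) applied to $\frac12H[z,z]$ gives (a). ■

Taking $x$ and $y$ nonnegative with disjoint supports, we see that all value functions of the class are supermodular exactly when every $S(H)$ has nonnegative off-diagonal entries.

The interior of $\mathcal H$ matters for (b). Let $n=1$, $m=2$ and $\mathcal H=\{H:H_{as_1}=H_{as_2},\ H_{s_1s_2}\ge0\}$. Then (a) holds for the coordinate directions, but (b) would require $w(w-d)=2w-d=0$. We do not know whether (a) implies (c) for all convex sets with empty interior.

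### 3.4 A Second-Order Envelope Theorem

We now bound the whole Hessian of $V$, including its singular part. This subsection uses no curvature restriction, and it takes convex hulls separately at each parameter value.

**Assumption 2:** *There are no constraints, $O\subset\mathbb R^m$ is open, and $f$ is $C^2$ on $\mathbb R^n\times O$. Moreover, $f(a,s)/|a|\to-\infty$ as $|a|\to\infty$, locally uniformly in $s$.*

Put $\mathcal H_f(s)=\mathrm{co}\{D^2f(a,s):a\in\mathbb R^n\}$.

**Definition 8** *A set of matrices is simple if $\ker N_H$ is one-dimensional for each of its critical members $H$.*

The set $\mathcal H_f(s)$ is simple if $n=1$, or if $f_{aa}$ is negative definite on a fixed hyperplane. By the Perron–Frobenius theorem, it is also simple if all cross partials among the actions are positive. Strict forms of partial concavity and of supermodularity, the two structures used in [16], are thus both cases of this condition.

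**Lemma 9** *Under Assumption 2, $\mathcal H_f(s)$ contains a regular matrix. Suppose it is simple, and let $a^0,a^1$ both maximize $\varphi(a)=f(a,s)+p\cdot a$ for some $p$. Then the average $\bar H$ of $D^2f(\cdot,s)$ over the segment $[a^0,a^1]$ is regular or critical.*

**Proof.** A maximizer exists for every $p$, and it solves $-f_a(a,s)=p$. By Sard's theorem (F1), for almost every $p$ all maximizers have regular Hessians. Fix a regular $Q\in\mathcal H_f(s)$.

If $a^0=a^1$, the second claim is the second-order necessary condition. Otherwise, let $d=a^1-a^0$, let $\bar a$ be the midpoint, and write $\bar N=N_{\bar H}$. The first-order conditions give $\bar Nd=0$. Define the compact convex sets

$$\mathcal E=\{\bar a+\zeta/2:\zeta^TN_Q\zeta\le d^TN_Qd\},\qquad\mathcal N=\mathrm{co}\big(\{N_Q\}\cup\{-D^2\varphi(a):a\in\mathcal E\}\big).$$

Note that $\bar N\in\mathcal N$.

Let $N^*$ minimize $d^TNd$ over the positive semidefinite members of $\mathcal N$, with value $\delta\ge0$. By (F4), there is a positive semidefinite $P$ such that

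$$d^TNd-\langle P,N\rangle\ge\delta\quad\text{for all }N\in\mathcal N.\tag{3.4.1}$$

Taking $N=N^*$ shows that the range of $P$ lies in $\ker N^*$. By simplicity, $P=\zeta\zeta^T$ for some $\zeta$, possibly zero. Taking $N=N_Q$ shows that $\bar a\pm\zeta/2\in\mathcal E$.

The parallelogram with vertices $\bar a\pm\zeta/2$ and $\bar a\pm d/2$ thus lies in $\mathcal E$. Its edges are $(\zeta\pm d)/2$. By (2.0.3) and (3.4.1),

$$\varphi(\bar a+\zeta/2)+\varphi(\bar a-\zeta/2)\ge\varphi(a^0)+\varphi(a^1)+\delta/4.$$

Optimality gives $\delta=0$, and so $N^*d=0$.

Every matrix $N_t=(1-t)N^*+t\bar N$, $t\in[0,1]$, now annihilates $d$. By simplicity, $N_0$ is positive definite on $d^\perp$. If this property failed for some $t$, then at the first such $t$ the matrix $N_t$ would be positive semidefinite with a kernel of dimension at least two. Simplicity excludes this. Hence $\bar N$ is positive semidefinite. ■

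**Theorem 10** *Let Assumption 2 hold. Let $\Lambda$ be a symmetric matrix of order $m$, and suppose $\langle\Lambda,S(H)\rangle\ge\gamma$ for all $s\in O$ and all regular $H\in\mathcal H_f(s)$. If $\Lambda$ is positive semidefinite, or if every $\mathcal H_f(s)$ is simple, then $\langle\Lambda,D^2V\rangle\ge\gamma$ on $O$. Consequently, if every $\mathcal H_f(s)$ is simple,*

$$D^2V\in\overline{\mathrm{co}}\,\{S(H):s\in O,\ H\in\mathcal H_f(s)\text{ regular}\}.$$

**Proof.** The last statement follows from the first by separation. To prove the first, write $w=(s,p)$ and

$$W(w)=\max_a\{f(a,s)+p\cdot a\}.$$

Locally in $w$, the maximizers lie in a fixed compact set, and their graph is closed. So $W$ is locally a convex function minus a quadratic. By (F2), $D^2W$ is a matrix-valued Radon measure. Its singular part has the form $\Theta\sigma$, where $\sigma$ is a positive singular measure and $\Theta(w)$ is positive semidefinite.

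*Step 1: the absolutely continuous part.* Let $G$ be the set of $w$ at which the maximizer $a$ is unique and has a regular Hessian. By the implicit function theorem, $G$ is open and $W$ is $C^2$ on $G$, with

$$\nabla W=(f_s(a,s),a),\qquad W_{ss}=S(D^2f(a,s)).$$

For each $s$, the convex function $W(s,\cdot)$ is differentiable at almost every $p$, and there the maximizer is unique. With (F1) and Fubini's theorem, this shows that $G$ has full measure. The absolutely continuous part of $\langle\Lambda,W_{ss}\rangle$ therefore has density at least $\gamma$.

We next show that $\langle\Lambda,\Theta_{ss}\rangle\ge0$ holds $\sigma$-almost everywhere. This is immediate if $\Lambda$ is positive semidefinite. So assume simplicity, and define the closed cone

$$\Gamma=\{(\nu,v)\in\mathbb R^m\times\mathbb R^n:\nu^T\Lambda\nu\ge0\}.$$

*Step 2: steep changes of the gradient.* Let $w_j\ne w_j'$ be points of $G$ converging to a common limit $w_0=(s_0,p_0)\in O\times\mathbb R^n$. Put $r_j=|w_j'-w_j|$ and $\Delta_j=\nabla W(w_j')-\nabla W(w_j)$. We claim that if $|\Delta_j|/r_j\to\infty$ and $\Delta_j/|\Delta_j|\to\theta$, then $\theta\in\Gamma$.

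Along a subsequence, the maximizers $a_j$ and $a_j'$ converge to maximizers at $w_0$. Let $H_j$ be the average of $D^2f$ over the segment from $(a_j,s_j)$ to $(a_j',s_j')$. Then $H_j\to\bar H\in\mathcal H_f(s_0)$, and $\bar N=N_{\bar H}$ is positive semidefinite by Lemma 9.

Put $d_j=a_j'-a_j$. The first-order conditions and the formula for $\nabla W$ give

$$|N_{H_j}d_j|\le c\,r_j,\qquad\big|\Delta_j-((H_j)_{sa}d_j,\,d_j)\big|\le c\,r_j$$

for a constant $c$. Hence $|d_j|/r_j\to\infty$. Along a further subsequence, $d_j/|d_j|\to v$ with $\bar Nv=0$. The vector $\theta$ is then a positive multiple of $(\nu,v)$, where $\nu=\bar H_{sa}v$.

By simplicity, $v$ spans $\ker\bar N$. Take a regular $Q\in\mathcal H_f(s_0)$. The matrices $H^t=(1-t)\bar H+tQ$ are regular for $0<t\le1$. Diagonalizing $\bar N$ and $N_Q$ simultaneously shows that, as $t\downarrow0$,

$$tN_{H^t}^{-1}\to\frac{vv^T}{v^TN_Qv},\qquad tS(H^t)\to\frac{\nu\nu^T}{v^TN_Qv}.$$

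Since $\langle\Lambda,S(H^t)\rangle\ge\gamma$, we get $\nu^T\Lambda\nu\ge0$, as claimed.

*Step 3: the singular part.* Fix a unit vector $e\in\mathbb R^{m+n}$, and let $\mu=(D^2W)e$. By (F3), at $\sigma$-almost every $w_0$ with $\Theta(w_0)e\ne0$, the balls $B_\rho$ centered at $w_0$ satisfy

$$\frac{\mu(B_\rho)}{|\mu|(B_\rho)}\to\theta:=\frac{\Theta(w_0)e}{|\Theta(w_0)e|},\qquad\frac{|\mu|(B_\rho)}{\operatorname{vol}B_\rho}\to\infty\qquad(\rho\downarrow0).\tag{3.4.2}$$

Suppose $\theta\notin\Gamma$ at such a point. Then there is $\varepsilon>0$ such that

$$\theta\cdot\big(\nabla W(w')-\nabla W(w)\big)\le(1-\varepsilon)|\nabla W(w')-\nabla W(w)|+|w'-w|/\varepsilon\tag{3.4.3}$$

for all $w,w'\in G\cap B_\varepsilon$. Indeed, violations with $\varepsilon=1/j$ would contradict Step 2.

Take $\rho<\varepsilon$ with $|\mu|(\partial B_\rho)=0$, which excludes only countably many radii. The function $\mu_t(w)=(\nabla W(w+te)-\nabla W(w))/t$ is the density of an average of translates of $\mu$ by vectors of length at most $t$. Hence, as $t\downarrow0$,

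$$\int_{B_\rho}\mu_t\to\mu(B_\rho),\qquad\limsup\int_{B_\rho}|\mu_t|\le|\mu|(B_\rho).$$

Integrating (3.4.3) with $w'=w+te$, dividing by $t$ and passing to the limit gives

$$\theta\cdot\mu(B_\rho)\le(1-\varepsilon)|\mu|(B_\rho)+\operatorname{vol}(B_\rho)/\varepsilon.$$

By (3.4.2), this implies $1\le1-\varepsilon$, which is false.

Thus $\Theta e\in\Gamma$ holds $\sigma$-almost everywhere. Using a countable dense set of vectors $e$, the whole range of $\Theta$ lies in $\Gamma$ almost everywhere. The spectral decomposition of $\Theta$ then gives $\langle\Lambda,\Theta_{ss}\rangle\ge0$.

*Step 4: return to $V$.* We have shown that $\langle\Lambda,W_{ss}\rangle\ge\gamma$ on $O\times\mathbb R^n$. Test this against a product of probability densities $\psi(s)\chi(p)$, and let $\chi$ concentrate at zero. No derivative falls on $\chi$, and $W$ is continuous. The inequality therefore passes to $V=W(\cdot,0)$. ■

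### 3.5 Which Inequalities Pass to the Value Function

We can now classify the linear conclusions for which the local calculation is always enough. Eigenvalues are counted with multiplicity.

**Theorem 11** *For a symmetric matrix $\Lambda$ of order $m$, the following are equivalent.*

(a) *$\Lambda$ is positive semidefinite or has at most one positive eigenvalue.*

(b) *For all $n$ and $\gamma$, and every curvature restriction $\mathcal H$ whose regular members satisfy $\langle\Lambda,S(H)\rangle\ge\gamma$, each program satisfying Assumption 2 with $D^2f\in\mathcal H$ has $\langle\Lambda,D^2V\rangle\ge\gamma$.*

**Proof.** Assume (a). Theorem 10 covers the positive semidefinite case. So suppose $\Lambda$ has a negative eigenvalue and at most one positive eigenvalue. By Lemma 3(b), $\nu^T\Lambda\nu\ge0$ for all $(v,\nu)\in\mathcal J$.

We claim that $\operatorname{int}\mathcal H$ is simple. Suppose a critical member had $\dim\ker N\ge2$. That kernel would contain a unit vector $v$ with $\nu=H_{sa}v$ orthogonal to the positive eigenspace of $\Lambda$. Adding to $\nu$ a suitable small multiple of an eigenvector with negative eigenvalue would make $\nu^T\Lambda\nu$ negative. This contradicts the openness of $\mathcal J$.

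Choose a regular $Q\in\operatorname{int}\mathcal H$, and put $f_t=(1-t)f+\frac t2Q[z,z]$ for $0<t\le1$. The Hessians of $f_t$ lie in the convex set $\operatorname{int}\mathcal H$, so Theorem 10 applies to $f_t$. The decay in Assumption 2 is uniform in $t$, so the value functions converge to $V$ locally uniformly as $t\downarrow0$. This proves (b).

Now suppose (a) fails. Then $\Lambda$ has at least two positive eigenvalues and a negative one. Choose a $3\times m$ matrix $T$ with $T\Lambda T^T=\operatorname{diag}(1,1,-1)$. Write $a=(\xi,\tau)\in\mathbb R^2\times\mathbb R$, and let

$$J(\xi)=\frac1{2\pi}\int_0^{2\pi}\cos\Big(\frac{\xi_1\cos\alpha+\xi_2\sin\alpha}{2}\Big)d\alpha.$$

This Bessel function is radial, has bounded derivatives, and has Laplacian $-J/4$. Also $J(0)=1$, $D^2J(0)=-I/8$, and $|J(\xi)|<1$ for $\xi\ne0$. For small $\varepsilon>0$, set

$$f(a,s)=\varphi(a)+a\cdot Ts,\qquad\varphi(\xi,\tau)=-J(\xi)\cos\tau-\varepsilon(|\xi|^2+9\tau^2).$$

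Assumption 2 holds with $O=\mathbb R^m$.

*The local predictions are bounded below.* Let $\mathcal P$ be the closed convex hull of the Hessians of $f$. It is compact, and each of its members satisfies

$$H_{as}=T,\qquad N_{\tau\tau}=4\operatorname{tr}N_{\xi\xi}+2\varepsilon.$$

If such a member is critical and $v=(v_\xi,v_\tau)\ne0$ lies in $\ker N$, then

$$(4\operatorname{tr}N_{\xi\xi}+2\varepsilon)v_\tau^2=v_\xi^TN_{\xi\xi}v_\xi\le|v_\xi|^2\operatorname{tr}N_{\xi\xi}.$$

So $v_\tau^2\le|v_\xi|^2/4$, and $\nu=T^Tv$ satisfies $\nu^T\Lambda\nu=|v_\xi|^2-v_\tau^2>0$.

For any regular $H$, let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $N$. Then

$$\langle\Lambda,S(H)\rangle=\langle\Lambda,H_{ss}\rangle+\sum_i\lambda_i^{-1}(H_{sa}v_i)^T\Lambda(H_{sa}v_i).$$

Consider a sequence of regular matrices approaching $\mathcal P$, and pass to a subsequence on which the matrices and their eigenpairs converge. The terms with $\lambda_i\to0$ are eventually positive, and the others are bounded. So the expression cannot tend to $-\infty$.

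It follows that $\langle\Lambda,S(H)\rangle$ has a finite lower bound $\gamma$ on the regular members of some closed convex neighborhood $\mathcal H$ of $\mathcal P$. By Lemma 9, $\mathcal H$ contains a regular matrix, so it is a curvature restriction.

*The value function violates every bound.* Comparison with $(0,\pi)$ shows that each maximizer of $\varphi$ satisfies

$$|\xi|^2+9\tau^2\le9\pi^2,\qquad-J(\xi)\cos\tau\ge1-9\pi^2\varepsilon.$$

So the maximizers approach $(0,\pm\pi)$ as $\varepsilon\downarrow0$. On fixed small balls around these two points, $D^2\varphi$ is negative definite for small $\varepsilon$. By symmetry there are exactly two maximizers, $(0,\pm\tau_\varepsilon)$ with $\tau_\varepsilon>0$, and both are nondegenerate.

Near $s=0$, therefore, $V=\max(V^+,V^-)$ for smooth functions that agree at zero. The difference $h=V^+-V^-$ has $\nabla h(0)=T^T(0,0,2\tau_\varepsilon)^T$. The singular part of $\langle\Lambda,D^2V\rangle$ is surface measure on $\{h=0\}$ multiplied by $\nabla h^T\Lambda\nabla h/|\nabla h|$. At zero the numerator equals $-4\tau_\varepsilon^2$. Hence $\langle\Lambda,D^2V\rangle$ has a negative singular part, and (b) fails. ■

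Every matrix of order one or two satisfies (a). So under Assumption 2 with $m\le2$, a curvature restriction always gives

$$D^2V\in\overline{\mathrm{co}}\,\{S(H):H\in\mathcal H\text{ regular}\}.$$

The example shows that this inclusion can fail for every $m\ge3$. It also shows that simplicity cannot be dropped from Theorem 10.

## 4 Examples and Applications

In each application the work reduces to signing a matrix. We first recover a known result and then treat objectives that need be neither concave nor supermodular. Inequalities between matrices in this section are entrywise.

### 4.1 A Consumer Problem

Let $u$ be continuous, strictly increasing and supermodular on $\mathbb R^{n+1}_+$, and concave in $(c_2,\dots,c_{n+1})$ for each $c_1$. Prices $p$ are positive. We show that the demand for good 1 ascends with income in the strong set order. This is the normality result of Quah [20], in the form given in [16, Theorem 15].

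The budget binds, so we use the linear coordinates $a=(c_1,\dots,c_n)$ and $s=p\cdot c$. In the original coordinates, $\mathcal H$ consists of the symmetric matrices $U$ that have nonnegative off-diagonal entries and are negative semidefinite on $\{c_1=0\}$. This cone has nonempty interior and contains every nonpositive diagonal matrix. So Assumption 1 holds with $\Omega$ the orthant, as does the recession condition in Corollary 6 for good 1.

A matrix $U$ is regular when it is negative definite on $p^\perp$. Its predicted response $k$ to a unit of income satisfies $p\cdot k=1$ and $U[k,z]=0$ for all $z\in p^\perp$.

Suppose $k_1<0$. Write $k=k^+-k^-$ and $t=(p\cdot k^-)/(p\cdot k^+)\in(0,1)$. Then $z=k^--tk^+=(1-t)k^+-k$ is a nonzero element of $p^\perp$. Since $k^+$ and $k^-$ have disjoint supports and $k_1^+=0$,

$$U[z,z]=(1-t)U[z,k^+]=(1-t)\big(U[k^-,k^+]-tU[k^+,k^+]\big)\ge0.$$

This contradicts regularity. Hence $k_1\ge0$, and Corollary 6 gives the result, including at corners and jumps.

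### 4.2 Monotone Solutions with Substitutes

Suppose we know only lower bounds on second derivatives, and these bounds allow some actions to be substitutes.

**Proposition 12** *Let $M$ be symmetric and positive definite. The following are equivalent.*

(a) *$M^{-1}\ge0$.*

(b) *For every continuous $f$ on $\mathbb R^{n+m}$ with $f_{aa}\ge-M$ and $f_{as}\ge0$, the unconstrained solution set $A^*(s)$ is increasing in the componentwise weak set order on $\{s:A^*(s)\ne\emptyset\}$.*

**Proof.** The objectives $-\frac12a^TMa+a_js_1$ show that (b) implies (a).

Assume (a), and take the curvature restriction $\mathcal H=\{H:H_{aa}\ge-M,\ H_{as}\ge0\}$. A regular member has $N=M-P$ with $P\ge0$. We use the regular splitting argument of Varga [25]. The nonnegative matrix $M^{-1}P$ has its spectral radius $\rho$ as an eigenvalue, with a real eigenvector $v$. Then $0<v^TNv=(1-\rho)v^TMv$, so $\rho<1$. Therefore

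$$N^{-1}=\sum_{j\ge0}(M^{-1}P)^jM^{-1}\ge0.\tag{4.2.1}$$

Thus $R(H)\ge0$, and Corollary 6 applies with $C=\mathbb R^n_+$. ■

So if a concave quadratic benchmark responds monotonically to all prices, raising its second derivatives preserves monotonicity, however nonconcave the objective becomes.

In general, no linear change of actions reduces this to the theorem of Topkis. Suppose an invertible substitution $a=Tb$ made every objective in the class supermodular in $b$, with increasing differences in $(b,s)$. Then $T\ge0$, and $B=T^TMT$ would have nonpositive off-diagonal entries. For large $\lambda$, the binomial series in $I-B/\lambda$ shows that $B^{-1/2}\ge0$. So $M^{-1}=YY^T$ with $Y=TB^{-1/2}\ge0$.

Now let $C_5$ be the adjacency matrix of the five-cycle, and take $M^{-1}=I+\frac35C_5$. This matrix is nonnegative and positive definite. Its inner product with the Horn matrix $\mathbf 1\mathbf 1^T-2C_5$ is $-1$. The quadratic form of the Horn matrix is nonnegative on $\mathbb R_+^5$ (see [4]), so no such $Y$ exists. There is an analogy with Pitt's theorem [18], by which positively correlated Gaussian variables are associated even when their density is not log-supermodular.

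### 4.3 Monotone Controls with Markov Shocks

Consider a firm with adjustment costs, in the spirit of Hopenhayn and Prescott [11], but with several stocks. Its state $s=(h,\theta)$ consists of log capabilities $h\in\mathbb R^n$ and a shock $\theta\in\mathbb R$. The Bellman equation is

$$V(h,\theta)=\max_{a\in\mathbb R^n}\Big\{\pi(h,\theta)-\tfrac12a^TMa+\beta\,\mathbb E\,V(h+a,\rho\theta+\eta)\Big\}.\tag{4.3.1}$$

**Assumption 4.3.1:** *The profit $\pi$ is Lipschitz with constant $\ell$, and $D^2\pi\ge0$. The matrix $M$ is symmetric and positive definite, with $M^{-1}\ge0$. Also $0<\beta<1$, $0\le\rho\le1$ and $\mathbb E|\eta|<\infty$.*

Profit may have increasing returns and kinks. Since $M$ may have positive off-diagonal entries, some investments may congest others.

**Proposition 13** *Under Assumption 4.3.1, equation (4.3.1) has a unique solution among functions with Lipschitz constant at most $L=\ell/(1-\beta)$. It satisfies $D^2V\ge0$, and optimal investment is increasing in $(h,\theta)$ in the weak set order.*

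**Proof.** The Bellman operator preserves the $L$-Lipschitz functions. For these functions, maximizers exist and satisfy $\frac12a^TMa\le\beta L|a|$, so they are uniformly bounded. The operator is therefore a contraction on this complete set in the norm $\sup_s|V(s)|/(c+|s|)$, for large $c$. Its iterates $V_j$ from $V_0=0$ converge locally uniformly to the fixed point.

Suppose $D^2V_j\ge0$. The Hessian of the maximand then lies in the curvature restriction

$$\{H:H_{aa}\ge-M,\ H_{as}\ge0,\ H_{ss}\ge0\}.$$

By (4.2.1), its regular members have $S(H)\ge0$. By Theorem 7, the cross partials of $V_{j+1}$ are nonnegative. Also, $V_{j+1}$ is convex in each coordinate, being a supremum of such functions. Hence $D^2V_{j+1}\ge0$.

The property passes to $V$, and Proposition 12 gives the monotonicity of investment. ■

## 5 APPENDIX: Terminology and Standard Facts

### 5.1 Orders

For a convex cone $C$, a set $X'$ dominates $X$ in the *weak set order* if $X\subset X'-C$ and $X'\subset X+C$. For subsets of $\mathbb R$, $X'$ dominates $X$ in the *strong set order* if $\max(t,t')\in X'$ and $\min(t,t')\in X$ whenever $t\in X$ and $t'\in X'$.

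A function is *supermodular* if $f(z\vee z')+f(z\wedge z')\ge f(z)+f(z')$. For a continuous function on a product of open intervals, this is equivalent to nonnegative cross partials in the sense of Section 2. For symmetric matrices, $\langle P,N\rangle=\operatorname{tr}(PN)$.

### 5.2 Facts from Analysis

**(F1)** The critical values of a $C^1$ map from $\mathbb R^n$ to itself form a Lebesgue null set. This follows from the area formula [10].

**(F2)** A finite convex function on an open convex set is differentiable almost everywhere. Its distributional Hessian is a Radon measure with positive semidefinite values [10].

**(F3)** Let $\mu$ be a vector-valued Radon measure. For balls $B_\rho$ centered at $w$, the ratio $\mu(B_\rho)/|\mu|(B_\rho)$ converges to $(d\mu/d|\mu|)(w)$ for $|\mu|$-almost every $w$. The ratio $|\mu|(B_\rho)/\operatorname{vol}B_\rho$ tends to infinity almost everywhere with respect to the singular part of $|\mu|$. This is the Besicovitch differentiation theorem [1].

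**(F4)** Let $\mathcal N$ be a convex set of symmetric matrices containing a positive definite one. Suppose a linear function $l$ has finite infimum $\delta$ over the positive semidefinite members of $\mathcal N$. Then there is a positive semidefinite $P$ with $l(N)-\langle P,N\rangle\ge\delta$ on $\mathcal N$. This is the multiplier rule under Slater's condition [12, Section 8.3].
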